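\documentclass[3p,times,authoryear]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\lsp}{\mathcal{L}^2}
\newcommand{\Hankel}{\mathcal{H}}
\newcommand{\ud}{\neg\mathrm{d}}
\newcommand{\ini}{\mathrm{ini}}

\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}
\begin{frontmatter}
\title{An Elementary Proof of the Stochastic Fundamental Lemma with Undisturbed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ou, Pan, and Faulwasser have characterized the random trajectories of a
stochastic LTI system in VARX form by Hankel matrices that contain no
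disturbance data. Their result assumes an undisturbed input-output record that
satisfies a rank condition, and its proof combines polynomial chaos expansions
with two other fundamental lemmas. In this paper, we prove the result under the
same condition on the data, using only linearity, a right inverse, and the
uniqueness of the solution of a recursion. One identity gives both directions
of the equivalence. The disturbances need only be square integrable with a
common mean, and every square-integrable input is covered. A scalar example
with nonlinear feedback illustrates the construction.
\end{abstract}

\begin{keyword}
Fundamental lemma \sep stochastic systems \sep VARX models \sep uncertainty
propagation \sep data-driven control
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:Introduction}
The fundamental lemma of \citet{willems05} lets recorded data take the place of
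a model: for a controllable Linear Time-Invariant (LTI) system, the windows of
one sufficiently exciting experiment span all trajectories of the same length.
Several stochastic counterparts are available. \citet{pan23} represent
trajectories of random variables by Hankel matrices of inputs, outputs, and
disturbances, and \citet{pan26} work with estimated residual disturbances.
\citet{preciado26} lifts the lemma for undisturbed systems to probability
measures, while \citet{sasfi26} study Gaussian behaviors. Surveys of the
deterministic and the stochastic theory are given by \citet{markovsky21} and
\citet{faulwasser23}, respectively.

\citet{ou25} remove the disturbance data from the Hankel matrices. They consider
a Vector AutoRegressive model with eXogenous input (VARX) and an undisturbed
record that satisfies a rank condition. Their main result, Lemma~4 of that
paper, writes a random trajectory as its mean plus one component per
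disturbance, each described by a Hankel equation. The proof of necessity expands
the trajectory in a joint Polynomial Chaos Expansion (PCE) basis, treats the
coefficients by two lemmas, and sums the expansion again. Those two lemmas rest
on a deterministic fundamental lemma for disturbed initial conditions, for whose
proof the reader is referred to the argument of \citet{berberich22}. Sufficiency
is deduced from the stochastic fundamental lemma of \citet{pan23}, which is in
turn proved by PCE.

The goal of this paper is a proof that needs none of these results. We check
that every sum of components of the stated form solves the VARX recursion, which
is sufficiency. For necessity we do not decompose the given output at all. The
rank condition lets us build a sum of components with the same input and the
same initial values, and the recursion has only one such solution. The argument
works outcome by outcome, and the only property of the expectation that it uses
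is linearity. Hence square-integrable disturbances with a common mean can
replace i.i.d.\ ones, and the input need not have an expansion in the joint PCE
basis. The assumption on the data is that of \citet{ou25}.

The statement, the use of superposition, and the treatment of a disturbance as
an initial output are taken from \citet{ou25}. A closely related construction
for linear state feedback is due to \citet[Theorems~2 and~4]{xue21}, who
assemble disturbance responses from shifted Hankel matrices and verify them by
substitution into the dynamics. Matching inputs and initial conditions is the
standard way of passing from a rank condition to a Hankel representation, see
\citet[Lemma~2]{depersis20} and \citet{vanwaarde20}. Doing so with a
pseudoinverse is familiar from subspace predictors \citep{favoreel99}, also for
random variables \citep{pan26}. Our contribution is to show that one such
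matching step, applied to the whole random trajectory, proves the result.

Section~\ref{sec:Preliminaries} fixes the setting, and
Section~\ref{sec:MainResults} gives the proof and its extensions. An example
follows in Section~\ref{sec:Example}, and Section~\ref{sec:Conclusion}
concludes.

\subsubsection*{Notation}
The square-integrable $\R^n$-valued random variables on a fixed probability
space form the space $\lsp(\R^n)$. Equalities between them hold almost surely.
We write $\I_{[a,b]}$ for the integers from $a$ to $b$, $\delta_{k,i}$ for the
Kronecker delta, and $P^\dagger$ for the Moore-Penrose inverse of $P$. The vector
$z_{[a,b]}$ stacks $z_a,\dots,z_b$, and a finite sequence is identified with its
stacked vector. The Hankel matrix $\Hankel_d(z_{[1,t]})$ has the columns
$z_{[j,j+d-1]}$, $j\in\I_{[1,t-d+1]}$.

\section{Preliminaries}\label{sec:Preliminaries}
\subsection{VARX model}
Fix an order $\ell\geq1$, called $T_{\ini}$ by \citet{ou25}, and a horizon
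$N\geq1$. Let $Z_k=(U_k,Y_k)$ collect the input $U_k\in\lsp(\R^{n_u})$ and the
output $Y_k\in\lsp(\R^{n_y})$. Given a deterministic initial condition
$\tilde z$, a sequence $Z$ on $\I_{[1-\ell,N]}$ is a \emph{trajectory} if
$Z_{[1-\ell,0]}=\tilde z$ and
\begin{equation}\label{eq:VARX}
  Y_k=\hat A Y_{[k-\ell,k-1]}+\hat B U_{[k-\ell,k-1]}+V_{k-1},
  \qquad k\in\I_{[1,N]}.
\end{equation}

\begin{assum}[Disturbances]\label{ass:V}
The disturbances $V_0,\dots,V_{N-1}$ belong to $\lsp(\R^{n_y})$ and have the
same mean $\bar v$.
\end{assum}

This includes the i.i.d.\ disturbances of \citet{ou25}. We do not require the
input to be adapted to a filtration. If that is desired, it can be imposed on
both sides of the equivalence proved below.

For any input-output sequence $z=(u,y)$, random or not, define the
\emph{residual}
\[
  r_k(z)\coloneqq y_k-\hat A y_{[k-\ell,k-1]}-\hat B u_{[k-\ell,k-1]}
\]
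at every instant $k$ that is preceded by $\ell$ samples. It is linear in $z$ and
commutes with time shifts. In this notation, \eqref{eq:VARX} reads
$r_k(Z)=V_{k-1}$.

\begin{rem}[State-space systems]\label{rem:StateSpace}
\citet{ou25} phrase their result for the system
\begin{equation}\label{eq:SS}
  X_{k+1}=AX_k+BU_k+EW_k,\qquad Y_k=CX_k,
\end{equation}
which they identify with \eqref{eq:VARX} following \citet{sadamoto23}. We recall
why this is legitimate when the $\ell$-step observability matrix $\mathcal O$ has
full column rank. Both $Y_{[k-\ell,k-1]}-\mathcal O X_{k-\ell}$ and
$Y_k-CA^\ell X_{k-\ell}$ are fixed linear functions of $U_{[k-\ell,k-1]}$ and
$W_{[k-\ell,k-1]}$. For $\hat A=CA^\ell\mathcal O^\dagger$ the state therefore
cancels from $Y_k-\hat AY_{[k-\ell,k-1]}$. This gives \eqref{eq:VARX} with
$V_{k-1}=\hat EW_{[k-\ell,k-1]}$ for fixed matrices $\hat B$ and $\hat E$.
Conversely, let $\tilde z$ be measured on \eqref{eq:SS}. Continuing
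\eqref{eq:SS} with an input $U$ produces a trajectory of \eqref{eq:VARX}, and the
recursion admits no other with that input. Thus the two models have the same
continuations of $\tilde z$.
\end{rem}

\subsection{Undisturbed data}
\begin{assum}[Data]\label{ass:Data}
The record $z^{\ud}_{[1,T]}=(u^{\ud},y^{\ud})_{[1,T]}$ satisfies
$r_k(z^{\ud})=0$ for $k\in\I_{[\ell+1,T]}$, and the matrix
\begin{equation}\label{eq:Rank}
  \begin{bmatrix}
    \Hankel_{\ell+N}(u^{\ud}_{[1,T]})\\[2pt]
    \Hankel_{\ell}(y^{\ud}_{[1,T-N]})
  \end{bmatrix}
\end{equation}
has full row rank.
\end{assum}

The rank condition is Assumption~3 of \citet{ou25}.\footnote{There the output
block is printed with the range $[1,T-N+1]$, and the two upper blocks of their
equation~(18a) with the range $[1,T-T_{\ini}]$. We read both as $[1,T-N]$, so
that the stacked blocks have equally many columns.} We use the matrices
\[
  H_n\coloneqq\Hankel_{\ell+n}(z^{\ud}_{[1,T-N+n]}),\quad n\in\I_{[0,N]},
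  \qquad
  \bar H\coloneqq\Hankel_{\ell+N-1}(z^{\ud}_{[1,T]}).
\]
Each $H_n$ has $M\coloneqq T-N-\ell+1$ columns and consists of the first $\ell+n$
block rows of $H_N$. The matrix $\bar H$ is $H_{N-1}$ with one further column. Up
to the order of the rows, these are the stacked Hankel matrices of \citet{ou25}.

\section{Uncertainty propagation without polynomial chaos}\label{sec:MainResults}
\subsection{Free entries and residuals}
The \emph{free entries} of a finite input-output sequence are all of its inputs
and its first $\ell$ outputs. We need three simple facts, which apply to random
sequences outcome by outcome.

\begin{lem}[Free entries and residuals]\label{lem:Basic}
Let Assumption~\ref{ass:Data} hold. Let $H$ be one of $H_0,\dots,H_N,\bar H$, and
let $P$ consist of the rows of $H$ that belong to free entries.
\begin{enumerate}[label=(\alph*)]
  \item\label{it:Zero} For every $g$, all residuals of the sequence $Hg$ vanish.
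  \item\label{it:Assign} For every $f$, the sequence $HP^\dagger f$ has the free
  entries $f$.
  \item\label{it:Unique} Two sequences on $\I_{[1-\ell,N]}$ with the same free
  entries and the same residuals are equal.
\end{enumerate}
\end{lem}
\begin{proof}
\ref{it:Zero} Each column of $H$ is a window of the record, so its residuals
vanish, and residuals are linear.
\ref{it:Assign} Up to row order, $P$ arises from \eqref{eq:Rank} by deleting rows
and, for $\bar H$, appending a column. It thus has full row rank, and
$PP^\dagger=I$.
\ref{it:Unique} The output $y_k$ is determined by $r_k$ and the earlier samples,
so the claim follows by induction on $k$.
\end{proof}

\subsection{Propagation with undisturbed data}
The mean $\bar v$ enters through an offset $c$ that is computed from the data.
Let $\bar P$ be the matrix $P$ for $H=\bar H$, and let $f^v$ list zero inputs and
the $\ell$ outputs $0,\dots,0,\bar v$. Set
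\begin{equation}\label{eq:Offset}
  z^v_{[2-\ell,N]}\coloneqq\bar H\bar P^\dagger f^v,\qquad
  c_k\coloneqq\sum_{i=0}^{N-1}z^v_{k-i},\quad k\in\I_{[1-\ell,N]},
\end{equation}
with $z^v_k\coloneqq0$ for $k<2-\ell$. By Lemma~\ref{lem:Basic}\ref{it:Assign},
the sequence $z^v=(u^v,y^v)$ has zero input, vanishes up to time $0$, and has
$y^v_1=\bar v$. Hence $c_k=(0,\sum_{j=1}^ky^v_j)$, and the free entries of $c$ are
zero. The outputs $y^v_{[2,N]}$ are those defined in equation~(18b) of
\citet{ou25}.

\begin{defn}[Input splitting]
A \emph{splitting} of $U$ is a family $U^0,\dots,U^{N-1}$ of square-integrable
zero-mean sequences on $\I_{[1-\ell,N]}$ such that $\sum_iU^i=U-\mean[U]$ and
$U^i_k=0$ for $k\leq i$.
\end{defn}

Since $U_{[1-\ell,0]}$ is deterministic, a splitting always exists: take
$U^0=U-\mean[U]$ and $U^i=0$ for $i\geq1$. We can now state the main result. Its
equivalence is Lemma~4 of \citet{ou25}, where $Z^i$ and $G^i$ carry the
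superscript $v_i$.

\begin{lem}[Stochastic fundamental lemma with undisturbed data]\label{lem:Main}
Let Assumptions~\ref{ass:V} and~\ref{ass:Data} hold, and let $Z=(U,Y)$ be a
square-integrable sequence on $\I_{[1-\ell,N]}$ with $Z_{[1-\ell,0]}=\tilde z$.
Then $Z$ is a trajectory of \eqref{eq:VARX} if and only if there are $g\in\R^M$
and, for $i\in\I_{[0,N-1]}$, vectors $G^i\in\lsp(\R^M)$ and sequences
$Z^i=(U^i,Y^i)$ such that
\begin{equation}\label{eq:Decomposition}
  Z_k=\mean[Z_k]+\sum_{i=0}^{k-1}Z^i_k,\qquad k\in\I_{[1,N]},
\end{equation}
and
\begin{enumerate}[label=(\roman*)]
  \item\label{it:Mean} $H_Ng=\mean[Z]-c$,
  \item\label{it:Comp} $Z^i_{[1-\ell,i]}=0$, \ $Y^i_{i+1}=V_i-\bar v$, \ and \
  $H_{N-i-1}G^i=Z^i_{[i+2-\ell,N]}$ for all $i\in\I_{[0,N-1]}$.
\end{enumerate}
Moreover, for a trajectory any splitting of $U$ can be prescribed as $(U^i)_i$,
and $G^i$ and $Z^i$ can be taken to be deterministic linear functions of
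$(U^i,V_i-\bar v)$. In particular, they then have zero mean.
\end{lem}
\begin{proof}
Suppose that a sequence $z$ vanishes up to time $i$ and that $z_{[i+2-\ell,N]}$
lies in the column space of one of the matrices in Lemma~\ref{lem:Basic}. Then
\begin{equation}\label{eq:Impulse}
  r_k(z)=\delta_{k,i+1}\,y_{i+1}.
\end{equation}
Indeed, for $k\leq i+1$ all earlier samples vanish, so that $r_k(z)=y_k$, and for
$k\geq i+2$ Lemma~\ref{lem:Basic}\ref{it:Zero} applies. Taking $z=z^v$ and $i=0$,
we obtain $r_k(c)=\bar v$ for $k\in\I_{[1,N]}$ from \eqref{eq:Offset}.
Consequently, for every $g$ and all $Z^i$ satisfying~\ref{it:Comp}, the sequence
$\hat Z\coloneqq H_Ng+c+\sum_{i=0}^{N-1}Z^i$ obeys
\begin{equation}\label{eq:Key}
  r_k(\hat Z)=0+\bar v+\sum_{i=0}^{N-1}\delta_{k,i+1}(V_i-\bar v)=V_{k-1},
  \qquad k\in\I_{[1,N]}.
\end{equation}

\emph{Sufficiency.} As $Z^i_k=0$ for $k\leq i$ and $\tilde z$ is deterministic,
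\eqref{eq:Decomposition} and~\ref{it:Mean} say that $Z=\hat Z$. By
\eqref{eq:Key}, $Z$ is a trajectory.

\emph{Necessity.} Let $Z$ be a trajectory and $(U^i)_i$ a splitting of $U$. By
Lemma~\ref{lem:Basic}\ref{it:Assign}, choose $g$ such that $H_Ng$ has the free
entries of $\mean[Z]$. In the same way, choose $G^i$ such that $H_{N-i-1}G^i$ has
the inputs $U^i_{[i+2-\ell,N]}$ and the first $\ell$ outputs
$0,\dots,0,V_i-\bar v$. Let $Z^i$ equal $H_{N-i-1}G^i$ on $\I_{[i+2-\ell,N]}$ and
zero before. Then $Z^i$ has the input $U^i$ and satisfies~\ref{it:Comp}. Both
$G^i$ and $Z^i$ are constant matrices applied to $(U^i,V_i-\bar v)$, so they are
square integrable with zero mean.

By construction, $\hat Z$ has the free entries of $Z$, and by \eqref{eq:Key} it
has the residuals of $Z$. Lemma~\ref{lem:Basic}\ref{it:Unique} gives $Z=\hat Z$.
Taking expectations yields $\mean[Z]=H_Ng+c$, and thus~\ref{it:Mean} and
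\eqref{eq:Decomposition}.
\end{proof}

By Remark~\ref{rem:StateSpace}, the lemma also describes the trajectories of
\eqref{eq:SS} that continue a measured initial condition. Controllability, which
\citet{ou25} assume in addition to the rank condition, has not been used.

\subsection{Relation to the PCE formulation}
The freedom in the splitting recovers the particular components that
\citet{ou25} work with.

\begin{rem}[Identifying the components]\label{rem:Components}
Let $\mathcal S_0,\dots,\mathcal S_{N-1}$ be mutually orthogonal closed subspaces
of zero-mean variables in $\lsp(\R)$. Suppose that the entries of $U^i$ and of
$V_i-\bar v$ lie in $\mathcal S_i$. By the last part of Lemma~\ref{lem:Main}, so
do those of $G^i$ and $Z^i$. Hence $Z^i$ is the entrywise orthogonal projection
of $Z$ onto $\mathcal S_i$. Two cases are of interest.
\begin{enumerate}[label=(\alph*)]
  \item Let $\mathcal S_i$ be spanned by the non-constant PCE basis functions
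  attached to $V_i$, and let $U$ have a causal expansion in the joint basis, as
  in \citet{ou25}. Grouping its terms by $i$ gives a splitting, and $Z^i$ is the
  partial PCE sum in their equation~(12).
  \item Let the $V_i$ be independent, and let $U_k$ be measurable with respect to
  $\mathcal F_k\coloneqq\sigma(V_0,\dots,V_{k-1})$, with $\mathcal F_0$ trivial.
  The classical martingale differences \citep{doob53}
  $U^i=\mean[U\mid\mathcal F_{i+1}]-\mean[U\mid\mathcal F_i]$ form a splitting.
  Let $\mathcal S_i$ consist of the $\mathcal F_{i+1}$-measurable variables with
  zero conditional mean given $\mathcal F_i$. Then
  $Z^i=\mean[Z\mid\mathcal F_{i+1}]-\mean[Z\mid\mathcal F_i]$, which is the change
  of the forecast of $Z$ upon observing $V_i$. This case allows nonlinear
  feedback.
\end{enumerate}
\end{rem}

\citet{ou25} also state two results for the PCE coefficients, their Lemmas~2
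and~3. The coefficient of the constant basis function is a deterministic sequence
with residual $\bar v$. A coefficient attached to $V_i$ has zero initial
condition, zero input up to time $i$, and residual $\delta_{k,i+1}v$, where $v$ is
the matching coefficient of $V_i$. The two lemmas are therefore the two parts of
the next statement.

\begin{cor}[PCE coefficients]\label{cor:PCE}
Let Assumption~\ref{ass:Data} hold, let $c$ be given by \eqref{eq:Offset}, and let
$z=(u,y)$ be a deterministic sequence on $\I_{[1-\ell,N]}$.
\begin{enumerate}[label=(\alph*)]
  \item We have $r_k(z)=\bar v$ for all $k\in\I_{[1,N]}$ if and only if
  $H_Ng=z-c$ for some $g\in\R^M$.
  \item Let $i\in\I_{[0,N-1]}$, $v\in\R^{n_y}$, $z_{[1-\ell,0]}=0$, and $u_k=0$ for
  $k\leq i$. We have $r_k(z)=\delta_{k,i+1}v$ for all $k\in\I_{[1,N]}$ if and only
  if $z_{[1-\ell,i]}=0$, $y_{i+1}=v$, and $H_{N-i-1}g=z_{[i+2-\ell,N]}$ for some
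  $g\in\R^M$.
\end{enumerate}
\end{cor}
\begin{proof}
Sufficiency follows from Lemma~\ref{lem:Basic}\ref{it:Zero} and $r_k(c)=\bar v$
in~(a), and from \eqref{eq:Impulse} in~(b). For necessity in~(a), give $H_Ng$ the
free entries of $z$ and put $\hat z=H_Ng+c$. In~(b), construct $\hat z$ like $Z^i$
above, with $(u,v)$ in place of $(U^i,V_i-\bar v)$. In both cases $\hat z$ has the
free entries of $z$ and, by sufficiency, its residuals. Hence $\hat z=z$.
\end{proof}

\subsection{Extensions}
\citet{ou25} outline variants for uncertain initial conditions and for
disturbances that are not i.i.d. Dependence between the disturbances is already
allowed in Lemma~\ref{lem:Main}. The remaining cases change one term of $\hat Z$
each.

\begin{rem}[Random initial condition]
Let $Z_{[1-\ell,0]}=\tilde Z$ be square integrable. The equivalence in
Lemma~\ref{lem:Main} holds with a further summand $Z^{\ini}=H_NG^{\ini}$ in
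\eqref{eq:Decomposition}, where $G^{\ini}\in\lsp(\R^M)$ and
$Z^{\ini}_{[1-\ell,0]}=\tilde Z-\mean[\tilde Z]$. This summand has zero residuals,
so adding it to $\hat Z$ preserves \eqref{eq:Key}. For necessity, take any
square-integrable zero-mean $U^i$ that vanish up to time $i$, e.g., $U^i=0$.
Construct $g$ and $Z^i$ as before, and use Lemma~\ref{lem:Basic}\ref{it:Assign} to
give $Z^{\ini}$ the free entries of $Z-\mean[Z]-\sum_iZ^i$. Then $Z^{\ini}$ has
zero mean, $\hat Z$ has the free entries of $Z$, and the proof ends as before.
\end{rem}

\begin{rem}[Unequal means]
If the $V_i$ have different means, replace $\bar v$ by $\mean[V_i]$
in~\ref{it:Comp}, and compute the $i$-th summand of $c_k$ in \eqref{eq:Offset}
from $\mean[V_i]$. By \eqref{eq:Impulse}, $r_k(c)=\mean[V_{k-1}]$. Thus
$r_k(\hat Z)=V_{k-1}$ still holds, and the rest of the proof is unchanged.
\end{rem}

\section{Illustrative example}\label{sec:Example}
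Consider the scalar system $Y_k=Y_{k-1}+U_{k-1}+V_{k-1}$ with $\ell=1$, $N=3$, and
$\tilde z=0$. Let the $V_i$ be independent and uniform on $\{-1,1\}$, so that
$c=0$. For the undisturbed record
\[
  u^{\ud}=(0,0,0,0,1,0,0,0),\qquad y^{\ud}=(1,1,1,1,1,2,2,2),
\]
the sequence $H_3g$ has the inputs $(g_5,g_4,g_3,g_2)$ and the first output
$g_1+\dots+g_5$. Hence Assumption~\ref{ass:Data} holds.

We apply the causal feedback $U_1=U_3=0$ and $U_2=Y_2^2$. With
$Q\coloneqq2V_0V_1$, this gives
\[
  Y_1=V_0,\qquad Y_2=V_0+V_1,\qquad U_2=2+Q,\qquad Y_3=2+V_0+V_1+V_2+Q.
\]
Let $e_1,\dots,e_5$ be the unit vectors of $\R^5$. The conditions of
Lemma~\ref{lem:Main} are met by
\[
  g=2(e_3-e_1),\qquad G^0=V_0e_1,\qquad G^1=(V_1-Q)e_1+Qe_5,\qquad G^2=V_2e_1.
\]
These vectors produce the mean output $(0,0,2)$ on $\I_{[1,3]}$ and the components
$Y^0_{[1,3]}=(V_0,V_0,V_0)$, $Y^1_{[2,3]}=(V_1,V_1+Q)$, and $Y^2_3=V_2$. They
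correspond to the martingale splitting, whose only nonzero entry is $U^1_2=Q$.

Each element of the joint PCE basis of \citet{ou25} depends on at most one of the
independent random arguments behind $V_0,V_1,V_2$. It is therefore orthogonal to
$Q\neq0$. So this trajectory has no expansion in that basis, and the necessity
argument by PCE does not apply to it. Lemma~\ref{lem:Main} shows that their
characterization is nevertheless valid for it.

\section{Conclusion}\label{sec:Conclusion}
This paper has given a self-contained proof of the stochastic fundamental lemma
of \citet{ou25}, including its two versions for PCE coefficients. Sufficiency is
the identity \eqref{eq:Key}, and necessity follows from the same identity by
matching free entries. PCE remains useful for computing with the representation,
but it is not needed to establish it. Like the original result, ours requires an
exact undisturbed record that satisfies the rank condition. How errors in an
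estimated record affect the representation is not addressed here.

\end{document}
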